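# The Ranked Cosine Measure: Optimal Deterministic Angle Conditions for Symmetric Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direction adaptation evolution strategy (`DAES`) of Kimiaei and Yousefi ranks symmetric pairs of trial points jointly, splits them into groups, and recombines the groups into a search direction. We ask which angle to the negative gradient a single ranking by directional derivatives can guarantee for every gradient, without randomness. For $n$ pairs in $\mathbb R^n$, we solve this problem exactly for all group sizes, over all symmetric populations and all recombination rules, linear or not. Orthonormal pairs with one weight per group are optimal. The best cosine is $\sqrt{3/(2n)}$ for three equal groups, $(1+o(1))n^{-1/8}$ for three groups of optimal sizes, and $(2+o(1))/\sqrt{\ln n}$ for the complete ranking. For $n+m$ pairs, we prove that the cosine tends to zero whenever $m=o(n)$. Together with Kashin's theorem, this shows that a dimension-free cosine is attainable if and only if $m=\Omega(n)$. For objectives with a Lipschitz gradient, a compact level set, and bounded noise, our directions retain half of their guaranteed cosine above a noise-dependent gradient level, and they yield deterministic complexity bounds down to that level.

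**Keywords:** Derivative-Free Optimization, Evolution Strategy, Symmetric Sampling, Cosine Measure, Angle Condition, Complexity Results

## 1 Introduction

We study the derivative-free optimization (DFO) problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has gradient $g$ and only perturbed values $\tilde f(x)$ can be computed. Convergence proofs for a search direction $p$ usually rest on an angle condition

$$-g(x)^Tp\ \ge\ \Delta\,\|g(x)\|\,\|p\|, \tag{2}$$

and the resulting iteration bounds are proportional to $\Delta^{-2}$.

`DAES` [1] evaluates a population of symmetric pairs, ranks all points together, forms three equal groups, and combines the three group averages. Its deterministic analysis takes a two-sided form of (2) as a hypothesis. Its randomized analysis follows one well-aligned sample through the recombination and obtains a constant of order at most $n^{-1/2}$. This suggests a question. *If the population is not random, what is the largest $\Delta$ that ranking, grouping, and recombination can guarantee for all gradients at once?*

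### 1.1 Related work

Deterministic direct search moves along one polling direction, and its angle constant is the cosine measure [2]. Coordinate polling has cosine measure $n^{-1/2}$ and needs $\mathcal O(n^2\varepsilon^{-2})$ evaluations to reach gradient norm $\varepsilon$ [3]. No polling set improves the factor $n^2$ in this bound [4]. Nævdal [5] proved that $n^{-1/2}$ is optimal among positive bases of size $2n$. His bound is the closest precedent for Theorem 1, and it follows from the case in which only the best point is reported.

Recombination weights and mirrored sampling have been optimized for Gaussian populations [6, 7]. Complexity bounds for randomized ranking methods appear in [8, 9]. Pan, Xia, and Chan [10] study recovery of the gradient direction from one ranking of random symmetric pairs. Their guarantee holds with high probability for each fixed objective and is sharp up to logarithmic factors.

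Sequential comparisons recover the gradient direction to any fixed accuracy, with $\mathcal O(n\log n)$ comparisons deterministically and $\mathcal O(n)$ with randomization; see [11, 12]. For a fixed gradient, signs in a *random* orthonormal basis already give a constant cosine with constant probability [11]. Uniform guarantees from sufficiently redundant sign measurements are known through Kashin's theorem [13] and one-bit sensing [14]. To our knowledge, the optimal uniform angle for grouped or complete rankings has not been determined.

### 1.2 Our contribution

We call the best uniform constant in (2) the *ranked cosine measure*. It refers to one symmetric population that is fixed in advance and ranked by directional derivatives. We prove three results.

1. For $n$ pairs and arbitrary group sizes, the optimal measure is given by an explicit quadratic program, and orthonormal pairs attain it (Theorem 1). For a fixed number $q+1$ of optimally sized groups it has order $n^{-1/(4q)}$, and we find the leading constant (Corollary 1).
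2. For $n+m$ pairs, we prove upper bounds in terms of $(n+m)/(m+1)$ that hold for every population and every rule (Theorem 2). A dimension-free measure is attainable exactly when $m=\Omega(n)$ (Corollary 2). Sufficiency is a short consequence of Kashin's theorem; necessity is the new part.
3. Under smoothness, compactness, and bounded-noise assumptions, the same directions give deterministic complexity bounds above a noise-dependent accuracy (Theorem 3).

The upper bounds do not follow from counting outcomes. Already $n$ pairs have $2^nn!$ rankings, far more than the size of a net of the sphere at any fixed angle. We use a correlation inequality for odd maps, whose proof adapts the orthogonal expansion argument of Dembo, Kagan, and Shepp [15] for partial sums. For larger populations we combine it with the Borsuk–Ulam theorem.

### 1.3 Notation and Organization

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the coordinate vectors. The absolute entries of a vector $y$, in nonincreasing order, are $y_1^*,y_2^*,\dots$.

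Section 2 defines the measure and the algorithm. Section 3 contains the analysis, Section 4 evaluates the formulas, and Section 5 concludes.

## 2 A Deterministic Ranked Strategy

### 2.1 Mutation Phase

A *symmetric population* is given by a matrix $D=(d_1,\dots,d_N)\in\mathbb R^{n\times N}$. It consists of the $\lambda=2N$ points $x\pm\alpha d_i$, where $\alpha>0$. The columns may have arbitrary lengths, so a separate step-size for each pair is allowed.

Put $v:=-g(x)$. The *score* of $\pm d_i$ is $\pm v^Td_i$. For a linear objective without noise, sorting the points by increasing value means sorting them by decreasing score.

### 2.2 Sorting–Selection Phase

A *ranking* is a permutation $\pi$ of $[N]$ together with signs $\sigma\in\{\pm1\}^N$. It lists $\sigma_{\pi(1)}d_{\pi(1)},\dots,\sigma_{\pi(N)}d_{\pi(N)}$, followed by their negatives in reverse order. It is *compatible* with $v$ if $y=D^Tv$ satisfies

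$$\sigma_{\pi(1)}y_{\pi(1)}\ge\dots\ge\sigma_{\pi(N)}y_{\pi(N)}\ge0 .$$

Groups are formed by cutting this list. Cuts after positions $s$ and $\lambda-s$ reveal the same information, so it suffices to consider nonempty cut sets $S=\{s_1<\dots<s_q\}\subseteq[N]$. Let $s_0:=0$ and $I_j:=\{s_{j-1}+1,\dots,s_j\}$. The *outcome* $G$ of a ranking consists of the sets $\pi(I_1),\dots,\pi(I_q)$ and the signs on their union.

Thus $S=\{1\}$ reports the best point, and $S=[N]$ reports the complete ranking. The three equal groups of `DAES` correspond to $S=\{2N/3\}$.

### 2.3 Recombination Phase

The *cell* $C(G)$ is the set of vectors $v$ compatible with some ranking whose outcome is $G$. A *rule* is an arbitrary map $G\mapsto p(G)$ into the closed unit ball.

**Definition 1** The *ranked cosine measure* $\Delta(D,S)$ is the largest $\Delta\ge0$ for which some rule satisfies $v^Tp(G)\ge\Delta\|v\|$ for all outcomes $G$ and all $v\in C(G)$.

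Adding cuts cannot decrease the measure. If $D$ has rank less than $n$, every cell contains a line and the measure is zero. We therefore take $N\ge n$.

**Remark 1** Put $z_G:=\sum_{j=1}^q(q+1-j)\sum_{i\in\pi(I_j)}\sigma_ie_i$. By the rearrangement inequality, $C(G)$ is the normal cone at $Dz_G$ of the convex hull of all points $Dz_{G'}$. Hence every cell lies in a cell with nonempty interior, and discarding a null set of gradients does not change the measure. If $D$ has rank $n$, then $C(G)\setminus\{0\}$ is convex. Replacing $v^Tp$ by $|v^Tp|$, as the signed search of `DAES` permits, then does not change the measure either.

Our constructions use linear rules. Call $(D,w)$ *admissible* if $DD^T=I_n$, $w_1\ge\dots\ge w_N\ge0$, and

$$\sum_{i=1}^N w_i\,(D^Tv)^*_i\ \ge\ \|v\|\qquad\text{for all } v\in\mathbb R^n. \tag{3}$$

Let $V_S\subseteq\mathbb R^N$ be the space of vectors that are constant on each $I_j$ and vanish after position $s_q$. Define

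$$H(N,S):=\min\Big\{\|w\|^2:\ w\in V_S,\ \ \sum_{i\le t}w_i\ge\sqrt t\ \text{ for all } t\in[N]\Big\}. \tag{4}$$

Let $P$ be the orthogonal projection onto $V_S$, and let $\chi_t:=t^{-1/2}(e_1+\dots+e_t)$. The constraints in (4) read $(P\chi_t)^Tw\ge1$. By the Karush–Kuhn–Tucker conditions, the minimizer satisfies

$$w^S=\sum_{t=1}^N\tau_tP\chi_t,\qquad \tau_t\ge0,\qquad \sum_{t=1}^N\tau_t=\|w^S\|^2=H(N,S). \tag{5}$$

Each $P\chi_t$ is nonnegative and nonincreasing, so the same holds for $w^S$.

**Lemma 1** *Let $DD^T=I_n$.*

*(i) If $w\ge0$ and $c_1,\dots,c_N$ are selected without repetition from the $\lambda$ directions $\pm d_i$, then $\|\sum_iw_ic_i\|\le\|w\|$.*

*(ii) If $(D,w)$ is admissible and $w\in V_S$, then $\Delta(D,S)\ge1/\|w\|$.*

*(iii) The pair $(D,w^S)$ is admissible.*

*Proof* (i) The sum equals $Dz$, where $z_k$ is the weight given to $d_k$ minus the weight given to $-d_k$. Since $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, we have $\|Dz\|\le\|z\|\le\|w\|$.

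(ii) The vector $\|w\|^{-1}\sum_iw_i\sigma_{\pi(i)}d_{\pi(i)}$ depends only on the outcome. Apply (i) and (3).

(iii) Let $y=D^Tv$ and $y^*_{N+1}=0$. Summation by parts and the triangle inequality give

$$\sum_iw^S_iy_i^*\ \ge\ \sum_t(y_t^*-y_{t+1}^*)\sqrt t\ \ge\ \Big\|\sum_t(y_t^*-y_{t+1}^*)\sqrt t\,\chi_t\Big\|=\|y\|=\|v\|.\qquad\square$$

The last display is the standard comparison of the Lorentz $\ell^{2,1}$ norm with the Euclidean norm. All terms on its left are nonnegative, so the dominance conditions used in [1] to prevent cancellation are not needed here.

### 2.4 The Algorithm

**Algorithm 1** (iteration $\ell$). *Input:* an admissible pair $(D,w)$, a step-size $\alpha>0$, and $x=x^\ell$ with its value $\tilde f(x)$.

1. Sort the $\lambda$ values $\tilde f(x\pm\alpha d_i)$ increasingly. Let $c_1,\dots,c_N$ be the directions of the first $N$ points.
2. Form $\widehat p:=\sum_iw_ic_i$. If $\widehat p=0$, stop. Otherwise set $p:=\widehat p/\|\widehat p\|$.
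3. If $\tilde f(x+\alpha p)\ge\tilde f(x)$, stop.
4. Set $\eta:=\alpha$. While $\tilde f(x+2\eta p)<\tilde f(x+\eta p)$, double $\eta$.
5. Set $x^{\ell+1}:=x+\eta p$.

The algorithm uses function values only through comparisons. If $w\in V_S$, Step 1 needs only the groups.

## 3 Analytical Study of the Ranked Cosine Measure

### 3.1 Two Averaging Lemmas

The first lemma reduces upper bounds to finding weakly correlated vectors in one cell.

**Lemma 2** *Let $\mathcal F$ be a $\sigma$-algebra, $G$ an $\mathcal F$-measurable random outcome, and $V$ a random unit vector in $C(G)$. If $V'$ is a conditionally independent copy of $V$ given $\mathcal F$, then $\Delta(D,S)^2\le\mathbb E\,V^TV'$.*

*Proof* For an optimal rule, $\Delta(D,S)\le p(G)^T\mathbb E[V\mid\mathcal F]\le\|\mathbb E[V\mid\mathcal F]\|$. Square and take expectations. $\square$

The second lemma bounds such correlations without reference to the geometry of $D$.

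**Lemma 3 (Correlation of odd maps)** *Let $(T,T',A)$ be random subsets of $[r]$ whose joint law is invariant under permutations of $[r]$, with fixed sizes $|T|=t\ge1$ and $|T'|=u\ge1$. Given these sets, let $\xi$ be uniform on $\{\pm1\}^r$, and let $\xi'$ be obtained from $\xi$ by resampling the signs outside $A$ independently. For each possible $T$ and $T'$, let $F_T$ and $F'_{T'}$ be odd maps into the unit sphere of $\mathbb R^n$ that depend only on the signs in $T$ and $T'$, respectively. Then*

$$\mathbb E\,F_T(\xi)^TF'_{T'}(\xi')\ \le\ \frac{\mathbb E|T\cap T'\cap A|}{\sqrt{tu}}. \tag{6}$$

*Proof* Expand $F_T(\xi)=\sum_{Q\subseteq T}c_{T,Q}\prod_{i\in Q}\xi_i$. Oddness gives $c_{T,\emptyset}=0$, and Parseval's identity gives $\sum_Q\|c_{T,Q}\|^2=1$. Define $c'_{T',Q}$ likewise, and put $U:=T\cap T'\cap A$. Conditionally on the three sets, the expectation in (6) equals

$$\sum_{Q\subseteq U}c_{T,Q}^Tc'_{T',Q}\ \le\ \frac12\sqrt{\frac tu}\sum_{Q\subseteq U}\|c_{T,Q}\|^2+\frac12\sqrt{\frac ut}\sum_{Q\subseteq U}\|c'_{T',Q}\|^2 .$$

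By invariance, $\mathbb P(i\in U\mid T)=\mathbb E|U|/t$ for every $i\in T$. Hence $\mathbb P(Q\subseteq U\mid T)\le\mathbb E|U|/t$ for every nonempty $Q\subseteq T$. The first sum on the right therefore has expectation at most $\mathbb E|U|/t$. Similarly, the second has expectation at most $\mathbb E|U|/u$. This proves (6). $\square$

### 3.2 Exact Solution for Minimal Populations

**Theorem 1 (Optimal angle for $n$ pairs)** *For every nonempty $S\subseteq[n]$,*

$$\max_{D\in\mathbb R^{n\times n}}\Delta(D,S)=H(n,S)^{-1/2}.$$

*The maximum is attained by every orthogonal $D$, with the weights $w^S$. For the complete ranking,*

$$w_i^{[n]}=\sqrt i-\sqrt{i-1},\qquad H(n,[n])=\sum_{i=1}^n\big(\sqrt i-\sqrt{i-1}\big)^2, \tag{7}$$

*and the only maximizers are the nonzero multiples of orthogonal matrices.*

*Proof* Lemma 1 gives $\Delta(D,S)\ge H^{-1/2}$ for orthogonal $D$, where $H:=H(n,S)$.

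*Upper bound.* We may assume that $D$ is invertible. Put $B:=D^{-T}$ and $F(z):=Bz/\|Bz\|$ for $z\ne0$. The map $F$ is odd, and $D^TF(z)$ is a positive multiple of $z$.

Draw a uniform ranking $(\pi,\sigma)$ with outcome $G$, and set

$$Z_t:=\sum_{i\le t}\sigma_{\pi(i)}e_{\pi(i)},\qquad t\in[n].$$

The ranking is compatible with $F(Z_t)$, so $F(Z_t)\in C(G)$. Let $(\pi',\sigma')$ be a conditionally independent copy of the ranking given $G$, with corresponding vectors $Z'_u$.

Given $\pi$ and $\pi'$, the signs $\sigma$ and $\sigma'$ are uniform, agree on $A:=\pi([s_q])$, and are independent outside $A$. Lemma 3 thus applies with $T=\pi([t])$ and $T'=\pi'([u])$. Given $G$, the sets $T$ and $T'$ meet each $\pi(I_j)$ in independent uniform subsets of sizes $|[t]\cap I_j|$ and $|[u]\cap I_j|$. Consequently,

$$\mathbb E\,F(Z_t)^TF(Z'_u)\ \le\ \frac1{\sqrt{tu}}\sum_{j=1}^q\frac{|[t]\cap I_j|\,|[u]\cap I_j|}{|I_j|}=(P\chi_t)^T(P\chi_u). \tag{8}$$

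Now choose $t$ independently with the probabilities $\tau_t/H$ from (5). Apply Lemma 2 to $V=F(Z_t)$, with $\mathcal F$ generated by $G$. By (8) and (5),

$$\Delta(D,S)^2\ \le\ \frac1{H^2}\sum_{t,u}\tau_t\tau_u(P\chi_t)^T(P\chi_u)=\frac{\|w^S\|^2}{H^2}=\frac1H. \tag{9}$$

*Complete ranking.* The weights in (7) make every constraint of (4) active. They equal $\sum_t\tau_t\chi_t$ with $\tau_t=\sqrt t\,(w_t-w_{t+1})>0$, where $w_{n+1}:=0$. They are therefore optimal.

*Uniqueness.* The case $n=1$ is immediate. Let $n\ge2$ and $S=[n]$, so that $Z'_u=Z_u$. Since all $\tau_t$ are positive, equality in (9) forces $\mathbb E\,F(Z_1)^TF(Z_2)=1/\sqrt2$.

Condition on $\{\pi(1),\pi(2)\}=\{i,k\}$. Then $F(Z_2)=\sigma_ic_++\sigma_kc_-$, where

$$c_\pm:=\tfrac12\big(F(e_i+e_k)\pm F(e_i-e_k)\big).$$

These two vectors are orthogonal, and $\|c_+\|^2+\|c_-\|^2=1$. The conditional expectation is

$$\tfrac12\big(F(e_i)^Tc_++F(e_k)^Tc_-\big)\le1/\sqrt2 .$$

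Equality must hold for every pair, which requires $c_+=F(e_i)/\sqrt2$ and $c_-=F(e_k)/\sqrt2$. Hence $Be_i\perp Be_k$. Moreover, $Be_i+Be_k$ is parallel to $F(e_i)+F(e_k)$, so $\|Be_i\|=\|Be_k\|$. Thus $B$, and hence $D$, is a multiple of an orthogonal matrix. $\square$

**Corollary 1 (Value of the groups)**

*(i) $H(n,\{s\})=\max\{s,n/s\}$. If $3$ divides $n$, the optimal cosine for $n$ pairs and three equal groups is $\sqrt{3/(2n)}$.*

*(ii) $\frac14\ln n\le H(n,[n])\le1+\frac14\ln n$.*

*(iii) For fixed $q$ and $n\to\infty$,*

$$\min_{|S|\le q}H(n,S)=(1+o(1))\,\frac q4\,(16n)^{1/(2q)} .$$

*In particular, the optimal cosine for $n$ pairs is $(1+o(1))n^{-1/4}$ with two groups and $(1+o(1))n^{-1/8}$ with three groups.*

*Proof* (i) The common weight $a$ is feasible exactly when $a\ge1$ and $as\ge\sqrt n$.

(ii) The $i$-th term in (7) is at least $1/(4i)$. For $i\ge2$ it equals $\tanh\big(\frac14\ln\frac i{i-1}\big)$, which is at most $\frac14\ln\frac i{i-1}$.

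(iii) Put $K:=(16n)^{1/(2q)}$, so that $K^q=4\sqrt n$. For $w\in V_S$, write $a_j$ for its value on $I_j$ and $W_j:=\sum_{i\le s_j}w_i$.

For the upper bound, choose

$$|I_j|=\lceil K^{2j-1}/4\rceil,\qquad a_j=K^{1-j}. \tag{10}$$

Then $s_q\le n$ for large $n$. Also $W_j\ge K^j/4$, and in particular $W_q\ge\sqrt n$. The constraints of (4) therefore hold for $t\in I_1$ and for $t\ge s_q$. For $t\in I_{j+1}$ with $1\le j<q$, we use $a_{j+1}s_j\le W_j/K$ to obtain

$$\sum_{i\le t}w_i\ \ge\ (1-K^{-1})W_j+a_{j+1}t\ \ge\ 2\sqrt{(1-K^{-1})W_ja_{j+1}t}\ \ge\ \sqrt{(1-K^{-1})\,t}.$$

Hence $(1-K^{-1})^{-1/2}w$ is feasible. Its squared norm is at most $q(K/4+1)/(1-K^{-1})$.

For the lower bound, take an optimal $S$. We may assume $|S|=q$, since adding cuts enlarges $V_S$. Let $w=w^S$ and $\mathcal E_j:=a_j(W_j-W_{j-1})$, so that $H:=H(n,S)=\sum_j\mathcal E_j=\mathcal O(K)$. Since $a_1\ge1$, we have $1\le W_1\le\mathcal E_1$. Put $c:=4+W_1^{-2}\le5$.

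For $j\ge2$, monotonicity of $w$ gives $\sqrt t\le W_{j-1}+a_jt$ for all $t\in[n]$. If $4W_{j-1}^2\le n$, the choice $t=\lceil4W_{j-1}^2\rceil$ yields $a_jW_{j-1}\ge1/c$, and thus

$$W_j\le W_{j-1}(1+c\,\mathcal E_j). \tag{11}$$

Suppose that $4W_j^2>n$ for some $j<q$. For the first such $j$, (11) gives $\sqrt n/2<W_j=\mathcal O(K^{q-1})$, which is false for large $n$. So (11) holds for $j=2,\dots,q$, and

$$\frac{K^q}4\ \le\ W_q\ \le\ W_1\prod_{j=2}^q(1+c\,\mathcal E_j)\ \le\ c^{\,q-1}\Big(\frac{H+q}{q}\Big)^q ,$$

where the last step is the arithmetic–geometric mean inequality. The first two inequalities force $W_1=\Omega(K)$, so $c\to4$. Therefore $H\ge(1-o(1))qK/4$. $\square$

**Remark 2** By (10), asymptotically optimal sizes for three groups are $n^{1/4}/2$, $2n^{3/4}$, and the remainder. The directions of a symmetric population sum to zero, so adding a positive constant to all $\lambda$ weights does not change $\widehat p$. The optimal direction is thus a positive combination of three group averages, like the triangular direction of [1], with different group sizes and weights.

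### 3.3 The Threshold for Larger Populations

Let $N=n+m$ and let $D$ have rank $n$. The attainable score vectors form the subspace $Y:=D^T\mathbb R^n$, which we write as $\ker\Phi$ with $\Phi\in\mathbb R^{m\times N}$. For $y\in Y\setminus\{0\}$, let $F(y)$ be the unique unit vector for which $D^TF(y)$ is a positive multiple of $y$. Again $F$ is odd.

The vectors $Z_t$ used above need not lie in $Y$. The next lemma supplies substitutes. It uses the Borsuk–Ulam theorem: every continuous odd map $\mathbb S^k\to\mathbb R^k$ has a zero [16].

**Lemma 4** *Let $J\ge1$ and let $\Lambda\subseteq[N]$ have $Jm+1$ elements. There are $u_1,\dots,u_J\in Y$, supported in $\Lambda$, such that*

$$\|u_j\|_\infty=1\quad(j\le J),\qquad (u_j)_i\ne0\ \Longrightarrow\ (u_{j+1})_i=\operatorname{sign}(u_j)_i\quad(j<J). \tag{12}$$

*Proof* Consider the continuous odd functions

$$\varphi_j(a):=\operatorname{sign}(a)\min\big\{1,\max\{0,|a|-J+j\}\big\},\qquad j\in[J],$$

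applied entrywise. The vectors $z$ supported in $\Lambda$ with $\|z\|_\infty=J$ form the boundary of a cube, which radial projection identifies with $\mathbb S^{Jm}$. The odd map $z\mapsto(\Phi\varphi_1(z),\dots,\Phi\varphi_J(z))\in\mathbb R^{Jm}$ therefore has a zero $z$ on this boundary. (For $m=0$, any $z$ will do.)

Set $u_j:=\varphi_j(z)\in Y$. An entry with $|z_i|=J$ shows that $\|u_j\|_\infty=1$. If $(u_j)_i\ne0$, then $|z_i|>J-j$, and so $\varphi_{j+1}(z_i)=\operatorname{sign}z_i$. $\square$

**Theorem 2 (Upper bounds for $n+m$ pairs)** *Let $D\in\mathbb R^{n\times N}$ with $N=n+m$, and put $R:=N/(m+1)$.*

*(i) For every cut set $S$ and every integer $J\ge1$ with $J^2<R$,*

$$\Delta(D,S)^2\ \le\ \frac1J+\frac4{\ln(R/J^2)}.$$

*In particular, $\Delta(D,S)\le(2+o(1))/\sqrt{\ln R}$ as $R\to\infty$, uniformly in $D$ and $S$.*

*(ii) If $|S|=q$, then $\Delta(D,S)\le3R^{-1/(4q)}$.*

*Proof* We may assume that $D$ has rank $n$. Write $\Delta:=\Delta(D,S)\le1$.

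(i) Put $\theta:=(R/J^2)^{1/J}>1$, $t_1:=1$, and $t_{j+1}:=\lceil\theta t_j\rceil$. Then

$$r:=t_J\le1+\theta+\dots+\theta^{J-1}\le J\theta^J=\frac RJ\le\frac N{Jm+1}.$$

We can thus apply Lemma 4 on $r$ disjoint index sets, obtaining sequences $(u_j^k)_{j\in[J]}$ for $k\in[r]$. Draw a uniform chain $T_1\subset\dots\subset T_J=[r]$ with $|T_j|=t_j$, and independent uniform signs $\xi\in\{\pm1\}^r$. Set

$$y_j:=\sum_{k\in T_j}\xi_ku_j^k\ \in\ Y\setminus\{0\}.$$

The sequence $(y_j)$ again satisfies (12). Hence, for each index $i$, the vector $((y_1)_i,\dots,(y_J)_i)$ is a sign times a vector of the form $(0,\dots,0,a,1,\dots,1)$ with $0\le a\le1$. Vectors of this form are totally ordered componentwise. Ordering the indices accordingly gives one ranking that is compatible with all of $F(y_1),\dots,F(y_J)$.

Lemma 3 with $A=[r]$ gives

$$\mathbb E\,F(y_j)^TF(y_l)\le\sqrt{t_j/t_l}\le\theta^{-(l-j)/2},\qquad j\le l.$$

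Apply Lemma 2 with $\mathcal F$ generated by the chain and the signs, and with $V=F(y_j)$ for an independent uniform $j\in[J]$. This yields

$$\Delta^2\le\frac1{J^2}\sum_{j,l}\theta^{-|j-l|/2}\le\frac1J\coth\frac{\ln\theta}4\le\frac1J+\frac4{J\ln\theta},$$

which is the stated bound. The asymptotic form follows with $J=\lceil\ln^2R\rceil$.

(ii) The claim is trivial for $R\le4$, so let $R>4$. Put $h:=m+1$ and $r:=\lfloor R/2\rfloor\ge R/4$. Choose disjoint sets $\Lambda_1,\dots,\Lambda_r\subseteq[N]$ of size $2h$. The vectors of $Y$ supported in $\Lambda_k$ form a space of dimension at least $h$. A vertex $u^k$ of its intersection with $[-1,1]^N$ therefore has at least $h$ entries equal to $\pm1$. For uniform signs $\xi$, write $y_T:=\sum_{k\in T}\xi_ku^k$.

Let $0\le t_0\le t\le t_1\le r$ be integers with $t\ge1$ and $t_0<t_1$, and suppose that no cut lies strictly between $ht_0$ and $2ht_1$. Independently of $\xi$, draw a uniform chain $A_0\subseteq T\subseteq A_1\subseteq[r]$ of sizes $t_0,t,t_1$.

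We build a ranking from $(A_0,A_1,\xi)$ alone. Its signs are those of $y_{A_1}$, with $+1$ at zero entries. It lists first $ht_0$ indices at which $y_{A_0}$ equals $\pm1$, then the other indices of $\bigcup_{k\in A_1}\Lambda_k$, and then the rest. Reordering the positions $ht_0+1,\dots,2ht_1$ makes this ranking compatible with $F(y_T)$ without changing its outcome.

Let $T'$ be a conditionally independent copy of $T$ given $(A_0,A_1,\xi)$. Lemma 2 and Lemma 3, with $A=[r]$, give

$$\Delta^2\le\frac{\mathbb E|T\cap T'|}t=\frac1t\Big(t_0+\frac{(t-t_0)^2}{t_1-t_0}\Big)\le\frac{t_0}t+\frac t{t_1}. \tag{13}$$

With $\beta_j:=\max\{1,s_j/h\}$, we claim that

$$\Delta^2\le\frac4{\beta_1},\qquad \Delta^4\le\frac{72\beta_j}{\beta_{j+1}}\quad(1\le j<q),\qquad \Delta^2\le\frac{8\beta_q}R. \tag{14}$$

In each case we may assume that the right-hand side is less than one.

- For the first inequality, use (13) with $t_0=0$, $t=1$, and $t_1=\lfloor\beta_1/2\rfloor\ge\beta_1/4$.
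- For the second, take $t_0=\lceil\beta_j\rceil\le2\beta_j$, $t_1=\lfloor\beta_{j+1}/2\rfloor\ge\beta_{j+1}/4$, and $t=\lceil\sqrt{t_0t_1}\rceil$. Then (13) gives $\Delta^2\le3\sqrt{t_0/t_1}$.
- For the third, draw a uniform set $A\subseteq[r]$ of size $\lceil\beta_q\rceil\le2\beta_q<r$, independently of $\xi$. The vector $F(y_{[r]})$ has a compatible ranking whose first $h|A|\ge s_q$ entries depend only on $A$ and the signs on $A$. These data determine the outcome. Lemmas 2 and 3, with $T=T'=[r]$, give $\Delta^2\le|A|/r$.

Multiplying the inequalities in (14) yields $\Delta^{4q}\le32\cdot72^{q-1}/R\le81^q/R$. $\square$

For the converse we use Kashin's theorem [13] in the following form. For every $\nu>0$ there is $\kappa_\nu>0$ such that, whenever $N\ge(1+\nu)n$, some $n$-dimensional subspace $Y\subseteq\mathbb R^N$ satisfies $\|y\|_1\ge\kappa_\nu\sqrt N\|y\|$ for all $y\in Y$.

**Proposition 1** *If $N\ge(1+\nu)n$, there is $D\in\mathbb R^{n\times N}$ with $\Delta(D,\{s\})\ge\kappa_\nu\sqrt{s/N}$ for every $s\in[N]$. The bound is achieved by admissible weights with $\|w\|_1=\sqrt N/\kappa_\nu$. If $3$ divides $N$, three equal groups give a cosine of at least $\kappa_\nu\sqrt{2/3}$.*

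*Proof* Let the rows of $D$ be an orthonormal basis of Kashin's subspace. For $y=D^Tv$,

$$\sum_{i\le s}y_i^*\ge\frac sN\|y\|_1\ge\frac{\kappa_\nu s}{\sqrt N}\|v\|.$$

Hence (3) holds with $w_i=\sqrt N/(\kappa_\nu s)$ for $i\le s$ and $w_i=0$ otherwise. Apply Lemma 1(ii). $\square$

Let $\Delta^\star(n,m)$ be the supremum of $\Delta(D,S)$ over all populations of $n+m$ pairs and all cut sets. Let $\Delta^\star_q(n,m)$ be the same supremum restricted to $|S|\le q$.

**Corollary 2 (Population threshold)** *Let $m=m(n)\ge0$ and $n\to\infty$.*

*(i) $\liminf\Delta^\star(n,m)>0$ if and only if $\liminf m/n>0$.*

*(ii) If $m\le n^{1-c}$ for a fixed $c\in(0,1)$, then $\Delta^\star(n,m)=\Theta(1/\sqrt{\ln n})$.*

*(iii) If $\ln(m+1)=o(\ln n)$, then $\Delta^\star(n,m)=(2+o(1))/\sqrt{\ln n}$, and $\Delta_q^\star(n,m)=n^{-1/(4q)+o(1)}$ for each fixed $q$.*

*Proof* Theorem 2 gives the upper bounds, including necessity in (i). Proposition 1 gives sufficiency in (i). The other lower bounds follow from Lemma 1 and Corollary 1, with $N$ in place of $n$, for any $D$ satisfying $DD^T=I_n$. $\square$

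### 3.4 Complexity with Deterministic Directions

We now return to problem (1), under three assumptions also used in [1].

**Assumption 1** ($\mathbf{A_S}$). The level set $\mathcal L:=\{x: f(x)\le f(x^0)\}$ is compact. We denote its diameter by $\varrho$ and the minimum of $f$ by $\underline f$.

**Assumption 2** ($\mathbf{A_L}$). The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$, with $L>0$.

**Assumption 3** ($\mathbf{A_N}$). Every evaluation satisfies $|\tilde f(x)-f(x)|\le\omega$.

For an admissible pair $(D,w)$, define

$$\zeta:=\frac{L\alpha}2+\frac\omega\alpha,\qquad \varepsilon_\omega:=16\,\zeta\,\|w\|_1 .$$

**Proposition 2 (Angle condition under noise)** *Under $(\mathbf{A_L})$ and $(\mathbf{A_N})$, Algorithm 1 satisfies*

$$-g(x)^T\widehat p\ge\|g(x)\|-2\zeta\|w\|_1 .$$

*In particular, if $\|g(x)\|\ge4\zeta\|w\|_1$, then $\widehat p\neq0$ and (2) holds with $\Delta=1/(2\|w\|)$.*

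*Proof* Since $DD^T=I_n$, every direction $c=\pm d_i$ has norm at most one. Its observed score $(f(x)-\tilde f(x+\alpha c))/\alpha$ therefore differs from its true score $-g(x)^Tc$ by at most $\zeta$.

The observed order maximizes the weighted sum of observed scores. The true order gives a weighted sum of true scores of at least $\|g(x)\|$, by (3). For either order, passing between true and observed scores changes the sum by at most $\zeta\|w\|_1$. This proves the inequality, and Lemma 1(i) gives the last claim. $\square$

**Proposition 3 (Efficiency condition)** *Under $(\mathbf{A_S})$, $(\mathbf{A_L})$, and $(\mathbf{A_N})$, let $x^\ell\in\mathcal L$ and $\|g(x^\ell)\|\ge\varepsilon_\omega$. Then iteration $\ell$ does not stop, uses at most $\lambda+2+\log_2(\varrho/\alpha)$ evaluations, and satisfies*

$$f(x^\ell)-f(x^{\ell+1})\ \ge\ \frac{\|g(x^\ell)\|^2}{12L\|w\|^2}. \tag{15}$$

*Proof* Write $x=x^\ell$ and $\gamma:=-g(x)^Tp$. By Proposition 2 and $\|w\|\le\|w\|_1$,

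$$\gamma\ge\frac{\|g(x)\|}{2\|w\|}\ge8\zeta .$$

Hence $f(x+\alpha p)+2\omega\le f(x)-\alpha(\gamma-2\zeta)<f(x)$, so Step 3 does not stop. Every accepted trial point has a true value of at most $f(x+\alpha p)+2\omega$ and thus lies in $\mathcal L$. It follows that $\eta\le\varrho$, which gives the evaluation count.

When the loop ends,

$$-2\omega\le f(x+2\eta p)-f(x+\eta p)\le-\eta\gamma+\tfrac32L\eta^2 .$$

Since $2\omega/\eta\le2\zeta\le\gamma/4$, we obtain $\eta\ge\gamma/(2L)$. Also $\alpha\le2\zeta/L\le\gamma/(4L)$. Some accepted step $\eta'$ therefore lies in $[\gamma/(2L),\gamma/L]$. Using $2L\omega\le\zeta^2\le\gamma^2/64$, we conclude that

$$f(x^{\ell+1})\le f(x+\eta'p)+2\omega\le f(x)-\frac{3\gamma^2}{8L}+\frac{\gamma^2}{64L}\le f(x)-\frac{\gamma^2}{3L}.$$

This implies (15). $\square$

**Theorem 3 (Complexity bounds)** *Under $(\mathbf{A_S})$, $(\mathbf{A_L})$, and $(\mathbf{A_N})$, run Algorithm 1 with an admissible pair $(D,w)$. Put $M:=12L\|w\|^2$ and $\psi_\ell:=f(x^\ell)-\underline f$.*

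*(i) If $\varepsilon\ge\varepsilon_\omega$, then $\|g(x^\ell)\|\le\varepsilon$ for some $\ell\le M\psi_0/\varepsilon^2$.*

*(ii) If $f$ is convex and $\varepsilon\ge\varrho\,\varepsilon_\omega$ is positive, then $\psi_\ell\le\varepsilon$ for some $\ell\le\lceil M\varrho^2/\varepsilon\rceil$.*

*(iii) If $f$ is $\mu$-strongly convex and $\varepsilon_\omega^2/(2\mu)\le\varepsilon<\psi_0$, then $\psi_\ell\le\varepsilon$ for some $\ell\le\lceil\frac M{2\mu}\ln(\psi_0/\varepsilon)\rceil$.*

*Each iteration before the first such $\ell$ uses at most $\lambda+2+\log_2(\varrho/\alpha)$ evaluations.*

*Proof* Convexity gives $\psi_\ell\le\varrho\|g(x^\ell)\|$, and strong convexity gives $2\mu\psi_\ell\le\|g(x^\ell)\|^2$. In all three cases, the gradient norm thus exceeds $\varepsilon_\omega$ until the target is met, and Proposition 3 applies inductively.

Summing (15) proves (i). In case (ii), (15) gives $\psi_{\ell+1}^{-1}\ge\psi_\ell^{-1}+(M\varrho^2)^{-1}$ as long as $\psi_{\ell+1}>0$. In case (iii), it gives $\psi_{\ell+1}\le(1-2\mu/M)\psi_\ell$. The stated bounds follow. $\square$

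For $\omega>0$, the choice $\alpha=\sqrt{2\omega/L}$ gives $\varepsilon_\omega=16\|w\|_1\sqrt{2L\omega}$. This is $\mathcal O(\sqrt{nL\omega})$ in every row of Table 1 except the second.

**Table 1** Nonconvex evaluation bounds for Algorithm 1, in units of $L\psi_0\varepsilon^{-2}$, for $\varepsilon\ge\varepsilon_\omega$ and $\log(\varrho/\alpha)=\mathcal O(n)$. Rows three and four use the rescaled weights (10). Constants in the last row depend on $\nu$.

| Population and groups | $\lambda$ | $\lVert w\rVert^2$ | $\lVert w\rVert_1$ | Evaluations |
|---|---|---|---|---|
| Coordinates, best point only | $2n$ | $n$ | $\sqrt n$ | $\mathcal O(n^2)$ |
| Coordinates, three equal groups | $2n$ | $2n/3$ | $2n/3$ | $\mathcal O(n^2)$ |
| Coordinates, two unequal groups | $2n$ | $\sim n^{1/2}$ | $\sim\sqrt n$ | $\mathcal O(n^{3/2})$ |
| Coordinates, three unequal groups | $2n$ | $\sim n^{1/4}$ | $\sim\sqrt n$ | $\mathcal O(n^{5/4})$ |
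| Coordinates, complete ranking | $2n$ | $\sim\frac14\ln n$ | $\sqrt n$ | $\mathcal O(n\log n)$ |
| Proposition 1, three equal groups | $\sim2(1+\nu)n$ | $\mathcal O(1)$ | $\mathcal O(\sqrt n)$ | $\mathcal O(n)$ |

**Remark 3** Theorems 1 and 2 bound the angle obtainable from one ranking. They are not evaluation lower bounds for methods that combine several rankings or use numerical function values.

## 4 Numerical Values

Table 2 evaluates the formulas of Corollary 1; we report no solver experiments. In the plane, (7) gives $(4-2\sqrt2)^{-1/2}=\cos(\pi/8)$, in agreement with the eight equal cells of the coordinate population.

**Table 2** Optimal ranked cosine measure for $n$ pairs. The last column is the lower bound from Corollary 1(ii). The other entries are rounded exact values.

| $n$ | Best point | Three equal groups | Two groups, $s_1=\sqrt n$ | Complete ranking |
|---|---|---|---|---|
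| 9 | 0.333 | 0.408 | 0.577 | $\ge0.803$ |
| 81 | 0.111 | 0.136 | 0.333 | $\ge0.690$ |
| 900 | 0.033 | 0.041 | 0.183 | $\ge0.608$ |
| 90000 | 0.003 | 0.004 | 0.058 | $\ge0.509$ |

## 5 Conclusion

Symmetric sampling, joint ranking, and grouped recombination can guarantee an angle condition without randomness. For $n$ pairs, the optimal constant is $H(n,S)^{-1/2}$, and neither a skewed population nor a nonlinear rule improves it. Three equal groups then gain only a factor $\sqrt{3/2}$ over polling, whereas three unequal groups change the exponent from $1/2$ to $1/8$. A dimension-free constant requires a number of additional pairs proportional to $n$, and at that size three equal groups suffice.

Two questions remain open here. We have not determined the order of $\Delta^\star(n,m)$ when $m=n^{1-o(1)}$ and $m=o(n)$, although Theorem 2 shows that it tends to zero. Also, the population in Proposition 1 comes from an existence theorem, while the coordinate constructions are explicit.
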